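# When Can Anonymous Belief Data Reverse a Unanimous Verdict?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst sees how a population's posteriors are distributed on each event in a given family, but cannot link one agent's answers across events. We ask whether a population that unanimously accepts a bet can produce the same data as one that unanimously rejects it, and answer the question for every bet and every connected family of events. Such a reversal is impossible in exactly two cases. In the first, the data reveal a utilitarian sum measured in one state's Arrow security. In the second, they reveal a ratio of Nash products. The answer is not determined by the graph that governs generic identification. Unless a single event contains every state the bet depends on, unanimous acceptance can also be confused with rejection by all but an arbitrarily small minority.

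(JEL: D01, D71, D81)

## 1. Introduction

People who share an objective may still disagree about a policy because they assign different probabilities to its consequences. A planner who surveys their beliefs usually does so in order to make a decision. She may not need the whole distribution of beliefs, but she should at least avoid choosing an option that everyone considers worse than the alternative.

Chambers, Masatlioglu and Muñiz-Langle (2026), henceforth CMM, study anonymous surveys of Bayesian agents. For each event in a family, the analyst learns the distribution of posteriors given that event. CMM join two states when some event contains both. They prove that populations of a fixed size $n\ge2$ are generically identified if this graph is nonseparable, and generically not identified if it is separable. They also remark that non-identification can affect welfare rankings.

This paper asks whether the data can get the Pareto ranking backwards. Fix a bet, meaning the state-by-state utility difference between two options. A *reversal* is a pair of populations with identical data, such that everyone in the first strictly accepts the bet and everyone in the second strictly rejects it. If a reversal exists, every decision rule based on the survey sometimes overrules a unanimous population.

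Our first result shows that counting supporters will not help. Unless one event contains every state on which the bet depends, the same data can come from unanimous acceptance and from rejection by 99 percent of agents, or by any larger fraction short of one.

Our main result determines when the last supporter can be removed as well. Two familiar welfare criteria can prevent this.

- If some state is compared with every state relevant to the bet, it can serve as a numeraire. The data then reveal total willingness to pay.
- If the relevant states fall into two groups, each inside an event, and the bet has constant sign on one group, the data reveal a ratio of Nash products.

We prove that there are no other obstructions: when neither criterion is available, a reversal exists. If, in addition, no two events together contain the relevant states, the priors in the reversal can be taken arbitrarily close to one another.

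Designing a survey for a decision is therefore different from designing it for identification. A cycle of binary questions identifies generic populations but permits reversals once there are four states. A star generically fails to identify the population but permits none. Two surveys with the same graph can give different answers.

## 2. The model

Let $X$ be a finite set of at least two states. Priors have full support. We identify a prior with its positive multiples, so any $p\in\mathbb R^X_{++}$ is a prior. A *population* $\pi$ is the empirical distribution of a finite nonempty list of priors.

Let $\Sigma$ be a family of nonempty subsets of $X$. Two populations are *equivalent* if they induce the same distribution of $p(\cdot|E)$ for each $E\in\Sigma$. A set of states is *covered* if it lies inside some $E\in\Sigma$. Write $x\sim y$ if $\{x,y\}$ is covered. As in CMM, we maintain the following.

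**Assumption.** The graph $(X,\sim)$ is connected.

In particular, singletons are covered and $x\sim x$.

A *bet* is a vector $b\in\mathbb R^X$ with at least one positive and one negative entry. Its *support* is $S=\{x:b_x\neq0\}$. A prior $p$ *accepts* if $b\cdot p>0$, *rejects* if $b\cdot p<0$, and is otherwise *indifferent*. A *reversal* of $b$ is a pair of equivalent populations in which all agents of the first accept and all agents of the second reject.

A rule mapping data to decisions can respect strict unanimity on $b$ if and only if $b$ has no reversal. In that case it suffices to accept exactly when some unanimously accepting population fits the data.

**Example 1.** Let $\Sigma=\{\{1,2\},\{2,3\},\{3,4\},\{4,1\}\}$ and $t>1$. Consider the two-agent populations
$$\pi:\ (t^2,t,1,t),\ (1,t,t^2,t),\qquad\qquad \pi':\ (t,t^2,t,1),\ (t,1,t,t^2).$$
On each event, each population reports the odds $t$ once and the odds $1/t$ once. Yet both agents in $\pi$ give probability $(t^2+1)/(t+1)^2>1/2$ to an odd state, while both agents in $\pi'$ give that probability to an even state. This is a reversal of $b=(1,-1,1,-1)$. For large $t$, the two populations are nearly certain of opposite things.

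It is convenient to describe a prior by the coordinates
$$v_x=b_x\,p(x)\quad(x\in S),\qquad \zeta=(p(z))_{z\notin S}.$$
Write $v(K)=\sum_{x\in K}v_x$ and $s(v)=v(S)=b\cdot p$. We use $e_x$ for a unit vector, $\mathbf 1_M$ for an indicator vector, and $v\ll v'$ for strict inequality in every coordinate.

## 3. Near-unanimity

If $S\subseteq E\in\Sigma$, then $p(\cdot|E)$ determines the sign of $b\cdot p$, so the data reveal the share of agents who accept. In every other case they can be almost silent about it.

**Theorem 1.** *Suppose $S$ is not covered. For every $\delta>0$ there are equivalent populations $\pi,\pi'$ such that everyone in $\pi$ accepts $b$ and a fraction at least $1-\delta$ of $\pi'$ rejects it.*

**Proof.** Hold $\zeta$ fixed. Choose $h\in\mathbb Z^S$ with the signs of $b$, with $s(h)=0$, and with all $|h_x|\ge3$. For large $m$, let $\mu_\pm$ be counting measure on the points of $mh+\{-m,\dots,m\}^S$ at which $s=\pm1$. Each has mass of order $m^{|S|-1}$.

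Let $R_x$ act on measures by resetting $v_x$ to $mh_x+m+2$. On this cube, the reset preserves the sign of $v_x$ and raises $s$ by at least $2$. A line in direction $e_x$ meets the support of just one of $\mu_+,\mu_-$ only if the other offsets from $mh$ sum to $\pm m$ or $\pm(m+1)$. Hence $R_x(\mu_+-\mu_-)$ has total variation $O(m^{|S|-2})$.

The $R_x$ commute and do not increase total variation. Therefore
$$\gamma:=\prod_{x\in S}(1-R_x)\,(\mu_+-\mu_-)=\mu_+-\mu_-+\rho,$$
where $\rho$ is supported on $\{s>0\}$ and has total variation $O(m^{|S|-2})$.

Each $E\in\Sigma$ omits some $x\in S$, and $R_x$ leaves posteriors on $E$ unchanged. So the positive and negative parts of the integer-valued measure $\gamma$ have equal mass and define equivalent populations. The positive part is supported on $\{s>0\}$. All but a fraction $O(1/m)$ of the negative part is $\mu_-$. $\square$

## 4. Unanimity

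A *split* is a partition $\{K,K'\}$ of $S$ into two nonempty covered sets, called its *sides*. Consider two conditions on $(\Sigma,b)$.

**Utilitarian condition.** Some $x^*\in X$ satisfies $x^*\sim y$ for every $y\in S$.

**Nash condition.** There is a split on one of whose sides $b$ has constant sign.

**Theorem 2.** *A bet has no reversal if and only if the utilitarian condition or the Nash condition holds. More precisely:*

1. *Suppose one of the conditions holds. If $\pi$ and $\pi'$ are equivalent, $b\cdot p\ge0$ throughout $\pi$, and $b\cdot p\le0$ throughout $\pi'$, then all agents in both populations are indifferent.*
2. *Suppose neither holds. Then $b$ has a reversal. If there is no split at all, then every neighborhood of every indifferent prior contains a reversal.*

Three consequences are worth noting.

- **Identification is a separate matter.** If the events are the edges of a star, every bet satisfies the utilitarian condition. If they are the edges of a cycle on at least five states, every bet with $S=X$ has reversals with arbitrarily little heterogeneity. CMM's generic criterion ranks these two designs in the opposite order. There is no conflict, since Theorem 2 concerns all populations.
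- **The graph does not decide the question.** Let $\Sigma=\{\{1,2,3\},\{3,4\},\{4,5\}\}$ and $b=(1,1,1,-1,-1)$. The Nash condition holds. Replacing $\{1,2,3\}$ by its three pairs leaves the graph unchanged, but then both conditions fail.
- **Reversals do not depend on atoms.** Multiplying each weight $p(x)$ by independent noise close to $1$ preserves equivalence and strict preferences. So reversals also occur among distributions of priors that have densities.

**Proof of Theorem 2(1).** It suffices to find a function that has the sign of $b\cdot p$ on both populations and has the same mean under both.

Under the utilitarian condition, use
$$\frac{b\cdot p}{p(x^*)}=\sum_{y\in S}b_y\,\frac{p(y)}{p(x^*)}.$$
Each term is determined by the posterior on one event.

Under the Nash condition, we may assume $b<0$ on $K'$, after replacing $b$ by $-b$ and exchanging the populations if necessary. Then $v(K)\ge|v(K')|>0$ throughout $\pi$. Since $K$ is covered, $v(K)>0$ throughout $\pi'$ too. Fix $x\in K$ and $y\in K'$, and use
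$$\log\frac{v(K)}{|v(K')|}=\log\frac{v(K)}{p(x)}+\log\frac{p(x)}{p(y)}-\log\frac{|v(K')|}{p(y)}.$$
The first and third terms are each determined by one posterior. The second is a sum of observed log odds along a path from $x$ to $y$. $\square$

Part 2 follows from a statement that also allows restrictions on priors.

**Proposition 1.** *Suppose the utilitarian condition fails. Let $Q\subseteq\mathbb R^X_{++}$ be a product of open intervals. Suppose $Q$ contains an indifferent prior and, for each split $\{K,K'\}$, a prior with $v(K)=v(K')=0$. Then $b$ has a reversal with all priors in $Q$.*

The proof is by contradiction. If there is no reversal, the data support an additive welfare index that agrees with every strict preference. At first this index has no regularity and takes values in an ordered vector space. We extract a real-valued index from it, show that the latter is a combination of logarithms of Nash products, and then show that every coefficient is zero.

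For the rest of the section, assume the hypotheses of Proposition 1 and suppose that $Q$ contains no reversal. For each $x\in X$, fix $\bar x\in S$ such that $\{x,\bar x\}$ is uncovered.

**Lemma 4.1.** *(a) If two disjoint subsets of $S$ both meet every uncovered subset of $S$, they form a split.*

*(b) Every split separates $x$ from $\bar x$, for each $x\in S$. No side of a split lies inside a side of a different split.*

**Proof.** (a) Both sets meet each pair $\{x,\bar x\}$, so they partition $S$. Each is covered, because the other does not meet it.

(b) The first claim holds because sides are covered. If $J\subsetneq K$ were sides of splits, any $x\in K\setminus J$ would have $\bar x\in J\subseteq K$, contradicting the first claim. $\square$

Let $\Lambda$ be the real vector space with a basis vector $[E,r]$ for each $E\in\Sigma$ and each probability $r$ on $E$. An agent contributes
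$$f(p)=\sum_{E\in\Sigma}[E,\,p(\cdot|E)]$$
to the data. The function $f$ is homogeneous of degree zero. If $N\subseteq X$ is uncovered, every event omits a state of $N$, so
$$\text{every mixed difference of } f \text{ in the coordinates } N \text{ vanishes.}\tag{1}$$

**Lemma 4.2.** *The space $\Lambda$ can be made a totally ordered vector space so that, for $p\in Q$, we have $f(p)>0$ if $b\cdot p>0$ and $f(p)<0$ if $b\cdot p\le0$.*

**Proof.** Let $P$ be the set of nontrivial nonnegative combinations of the vectors $f(p)$ with $b\cdot p>0$ and $-f(q)$ with $b\cdot q\le0$, where $p,q\in Q$.

Suppose $0\in P$. The vectors have integer coordinates, so the coefficients can be taken to be integers. Summing the coordinates belonging to one event shows that there are equally many $p$'s and $q$'s. They therefore form equivalent populations. Choose $y$ with $b_y<0$ and multiply every agent's weight on $y$ by $1+\eta$. This preserves equivalence, and for small $\eta>0$ it gives a reversal in $Q$. Hence $0\notin P$.

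By Zorn's lemma, $P$ lies in a maximal convex cone omitting $0$. Such a cone contains exactly one of $a,-a$ for each $a\ne0$. Take it as the set of positive elements. $\square$

In the coordinates $(v,\zeta)$, write $Q=O\times Z$. Fix $\zeta^0\in Z$ and put $F(v)=f(v,\zeta^0)$. Define
$$H=\{v\in O:s(v)=0\},\qquad v^x=v-s(v)e_x,\qquad V=\{v\in O: v^x\in O\text{ for all }x\in S\}.$$
Then $V$ is an open convex set containing $H$. For $v\in V$ and $v+te_x\in O$, applying (1) to $\{x,\bar x\}$ gives
$$F(v+te_x)-F(v)=F(v^{\bar x}+te_x)-F(v^{\bar x}).\tag{2}$$
Thus every increment of $F$ can be evaluated at a point of indifference. Taking $t=s(v)/m$ and $h_j=v^x+jt(e_x-e_{\bar x})$, we obtain
$$F(v)=F(v^x)+\sum_{j=0}^{m-1}\bigl[F(h_j+te_x)-F(h_j)\bigr].\tag{3}$$
For large $m$, all arguments on the right lie in any given neighborhood of the segment $[v^x,v^{\bar x}]\subseteq H$.

**Lemma 4.3.** *The function $F$ is nondecreasing on $V$. There is an open interval $I\ni1$ such that*
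$$F(v')\le F(\lambda v)\le F(v'')\quad\text{whenever }\lambda\in I\text{ and }v'\ll v\ll v''\text{ lie in }V.\tag{4}$$

**Proof.** The right side of (2) is positive for $t>0$. Comparable points of $V$ can be joined within $V$ by increasing coordinate steps, so $F$ is nondecreasing.

Let $\zeta,\zeta'\in Z$ differ only in coordinate $z$. Put $x=\bar z$ and $y=\bar x$. Neither $z$ nor $y$ is adjacent to $x$. For $v\in V$ and small $\eta>0$, (1) therefore gives
$$f(v+\eta e_y,\zeta')-f(v,\zeta)=f(v^x+\eta e_y,\zeta')-f(v^x,\zeta)>0.$$
The monotonicity just proved holds for every fixed $\zeta$. Changing one coordinate of $\zeta$ at a time, we get $f(v,\zeta)\le f(v'',\zeta')$ for all $v\ll v''$ in $V$ and all $\zeta,\zeta'\in Z$. Since $F(\lambda v)=f(v,\zeta^0/\lambda)$, (4) holds whenever $\zeta^0/\lambda\in Z$. $\square$

The *wall* of a split $\{K,K'\}$ is $\{h\in H:h(K)=0\}$. By hypothesis every wall is nonempty, and different splits give different hyperplanes of $\{s=0\}$. Let $H^\circ$ be $H$ with the walls removed. Its components, which are convex and finite in number, are the *chambers*.

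For $c>0$ in $\Lambda$, call $a\in\Lambda$ *$c$-bounded* if $-kc\le a\le kc$ for some real $k$. Let $G_c$ be the set of $h\in H$ having a neighborhood in $V$ on which every value of $F$ is $c$-bounded. This set is open in $H$. The next lemma prevents the index from being infinitely larger in one part of a chamber than in another.

**Lemma 4.4.** *(a) Let $v\in V$ and $h\in H$ satisfy $h\ll v$ or $v\ll h$. If $F(v)$ is $c$-bounded, then $h\in G_c$.*

*(b) A chamber that meets $G_c$ is contained in $G_c$.*

**Proof.** (a) Suppose $h\ll v$. Fix $x\in S$ and a small $t>0$. For $u$ near $h$, (1) gives
$$F(u)+F(u+te_x+te_{\bar x})=F(u+te_x)+F(u+te_{\bar x})>0.$$
Monotonicity then gives $-F(v)<F(u)\le F(v)$. If $v\ll h$, use $t<0$ and reverse the inequalities.

(b) Suppose not. Then $G_c$ has a boundary point in the chamber. Grow a Euclidean ball in $H$ around a nearby point of $G_c$ until it first touches the complement. This gives an open ball contained in $G_c$, with a boundary point $h\notin G_c$ that lies in the chamber.

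Let $\xi\neq0$, with $s(\xi)=0$, be the ball's outward normal at $h$. We have $\xi\cdot h=0$. Otherwise the ball would contain multiples of $h$ arbitrarily close to $h$, and (4) would put $h$ in $G_c$.

We claim that every uncovered $N\subseteq S$ contains a coordinate at which $\xi$ is minimal. Suppose $N$ does not. Then $\xi'=\xi-(\min\xi)\mathbf 1_S$ is nonnegative, and positive on $N$. By putting large weight on a minimizing coordinate and small weights elsewhere, choose $d\gg0$ with
$$s(d)>|N|,\qquad \xi'\cdot d<\min_{y\in N}\xi'_y .$$
For nonempty $M\subseteq N$, let $d_M=d-\mathbf 1_M$. For every $x\in S$,
$$\xi\cdot\bigl(d_M-s(d_M)e_x\bigr)=\xi'\cdot d-\xi'(M)-s(d_M)\,\xi'_x<0.$$
So for small $\epsilon>0$, all the points $(h+\epsilon d_M)^x$ lie in the ball. By (3), each $F(h+\epsilon d_M)$ is $c$-bounded. By (1) applied to $N$, so is $F(h+\epsilon d)$. Part (a) now gives $h\in G_c$, a contradiction.

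The same argument, with $\xi'=(\max\xi)\mathbf 1_S-\xi$ and the points $h-\epsilon d_M$, shows that $N$ contains a maximizing coordinate. By Lemma 4.1(a), the maximizers $K$ and the minimizers $K'$ form a split. But then
$$0=\xi\cdot h=(\max\xi-\min\xi)\,h(K),$$
so $h$ lies on a wall, a contradiction. $\square$

The last lemma concerns real-valued functions. Write $\partial_N=\prod_{x\in N}\partial_x$. Derivatives of nonsmooth functions are taken in the sense of distributions.

**Lemma 4.5.** *Let $\mathcal N$ be a family of subsets of $S$ containing $\{x,\bar x\}$ for every $x\in S$. Suppose that, on a neighborhood of $h\in H$, $\psi$ is a distributional limit of smooth functions that vanish on $H$ and are annihilated by $\partial_N$ for all $N\in\mathcal N$. Then near $h$:*

*(a) $(\partial_x+\partial_{\bar x})\psi$ is the same for all $x\in S$.*

*(b) If no two disjoint subsets of $S$ both meet every member of $\mathcal N$, then $\psi$ is a polynomial.*

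**Proof.** We derive constant-coefficient equations that do not depend on $\psi$, on a fixed smaller neighborhood. These pass to limits, so we may assume that $\psi$ is one of the smooth functions.

Fix $x\in S$. Suppose a smooth $g$ satisfies $\partial_x\partial_{\bar x}g=0$, and $g=\partial_xg=0$ on $H$. Then $g=0$ near $h$. Indeed, $\partial_xg$ is constant in direction $e_{\bar x}$ and so vanishes, and then $g$ is constant in direction $e_x$.

Put $D=\partial_x$ and $\tau_y=\partial_y-\partial_x$. The $\tau_y$ are tangent to $H$, so they preserve vanishing on $H$. As polynomials in $D$, divide $\partial_N=\prod_{y\in N}(D+\tau_y)$ by $\partial_x\partial_{\bar x}=D(D+\tau_{\bar x})$. Call the remainder $A_N(\tau)D+B_N(\tau)$.

Then $DA_N\psi=-B_N\psi$, which vanishes on $H$. Applying the preceding observation to $g=A_N\psi$ yields
$$A_N\psi=B_N\psi=0\qquad(N\in\mathcal N).$$
For $N=\{y,\bar y\}$ we have $A_N=\partial_y+\partial_{\bar y}-\partial_x-\partial_{\bar x}$. This proves (a).

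For (b), let $\tau\in\mathbb C^S$, with $\tau_x=0$, be a common zero of all the $A_N$ and $B_N$. Then $D(D+\tau_{\bar x})$ divides $\prod_{y\in N}(D+\tau_y)$ for each $N\in\mathcal N$. If $\tau_{\bar x}\ne0$, the disjoint sets $\{y:\tau_y=0\}$ and $\{y:\tau_y=\tau_{\bar x}\}$ both meet every $N$, which is excluded. So $\tau_{\bar x}=0$, and taking $N=\{y,\bar y\}$ shows that $\tau=0$.

By Hilbert's Nullstellensatz, the ideal generated by the $A_N$ and $B_N$ contains all monomials in $\tau$ of some degree $m$. Hence, for every $y\in S$,
$$\partial_y^{m+1}\psi=\partial_y(\partial_y-\partial_{\bar y})^m\psi=0,$$
and $\psi$ is a polynomial. $\square$

**Proof of Proposition 1.**

*Step 1: A real-valued index.* In each chamber choose a point $h$, and a point $a\gg h$ so close to it that every $a^x$ lies in that chamber. Let $c=F(a^*)>0$ be the largest of the finitely many values $F(a)$. By Lemma 4.4, $H^\circ\subseteq G_c$.

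On the subspace of $c$-bounded elements, the map $\ell(w)=\inf\{k\in\mathbb R:w\le kc\}$ is linear and order preserving, because the order is total. Extend it linearly to $\Lambda$ and put $\varphi=\ell\circ F$. Then $\varphi$ satisfies (1) for uncovered $N\subseteq S$, and hence (2) and (3). Moreover $s(v)\varphi(v)\ge0$ near $H^\circ$, and
$$\varphi(a^*)=1.\tag{5}$$

Let $V^\circ=\{v\in V:v^x\in H^\circ\text{ for all }x\in S\}$. This is an open set containing $H^\circ$. By (2), differences of values of $F$ are $c$-bounded on a small box around any point of $V^\circ$. So $\varphi$ is nondecreasing on that box, and therefore locally bounded and continuous almost everywhere.

When $v',v''$ lie in such a box, (4) passes to $\varphi$. Thus $\varphi(\lambda v)=\varphi(v)$ for $\lambda\in I$ at every continuity point $v\in V^\circ$. This gives Euler's equation
$$\sum_{x\in S}v_x\,\partial_x\varphi=0\quad\text{on }V^\circ.\tag{6}$$

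*Step 2: The local form of the index.* Let $\mathcal K$ contain one side of each split; it may be empty. For $K\in\mathcal K$, put $K'=S\setminus K$ and
$$L_K(v)=\log\bigl|v(K)/v(K')\bigr|.$$
We show that near each $h\in H^\circ$,
$$\varphi=\sum_{K\in\mathcal K}\alpha_KL_K\tag{7}$$
for some constants $\alpha_K$.

Fix $x\in S$. By (1), near $h$ the function $\varphi$ is the sum of a function omitting $v_x$ and a function omitting $v_{\bar x}$. Both can be taken to be differences of monotone functions, so they are bounded and measurable.

Convolve $\varphi$ along the hyperplane $\{s=0\}$ with a smooth nonnegative approximate identity. The result is smooth, because deleting any one coordinate maps that hyperplane isomorphically onto the remaining coordinates. It has the weak sign of $s$, so it vanishes on $H$. It also inherits (1). Hence Lemma 4.5 applies to $\varphi$, with $\mathcal N$ the family of uncovered subsets of $S$.

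Let $K\in\mathcal K$. For $y\in K'$ we have $\bar y\in K$, so $\partial_y\partial_K\varphi=0$. Lemma 4.5(a) then shows that $\partial_x\partial_K\varphi$ is the same for all $x\in K$. So $\partial_K\varphi$ depends only on $v(K)$. By (6) it is homogeneous of degree $-|K|$. Since $h(K)\ne0$, it is a multiple of $v(K)^{-|K|}$, and therefore equals $\alpha_K\partial_KL_K$ for a unique $\alpha_K$.

Put $\psi=\varphi-\sum_K\alpha_KL_K$. Near $h$, each $L_K$ vanishes on $H$. It is annihilated by $\partial_N$ whenever $N$ lies in neither $K$ nor $K'$. This includes all uncovered sets and, by Lemma 4.1(b), all other members of $\mathcal K$. So, smoothing as before, Lemma 4.5 applies to $\psi$ with $\mathcal N$ enlarged by $\mathcal K$.

Two disjoint sets meeting every member of this enlarged family would form a split, by Lemma 4.1(a). One side would belong to $\mathcal K$ and the other would miss it, which is impossible. Hence $\psi$ is almost everywhere a polynomial. By (6) it is constant, and the constant is zero because its convolutions vanish on $H$.

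Thus (7) holds almost everywhere near $h$. Its left side is monotone and its right side is continuous, so it holds everywhere near $h$. The coefficients are locally constant in $h$, and hence constant on each chamber.

*Step 3: The coefficients agree across walls.* Let $h$ lie on the wall of $J\in\mathcal K$ and on no other wall. Let $C^\pm$ be the adjacent chambers on which $\pm v(J)>0$. Write $\Phi^\pm=\sum_K\alpha_K^\pm L_K$ for their expressions in (7).

Take $v\gg h$ close to $h$. For $y\in J'$ we have $v^y(J)=v(J)>0$, so $v^y\in C^+$. For $y\in J$ we have $v^y(J)=-v(J')<0$, so $v^y\in C^-$. In particular $v\in V^\circ$.

No $\partial_xL_K$ depends on $v_{\bar x}$. Therefore (2) gives
$$\partial_x\varphi(v)=\begin{cases}\partial_x\Phi^+(v),&x\in J,\\ \partial_x\Phi^-(v),&x\in J'.\end{cases}$$
Subtracting Euler's equation for $\Phi^-$ from (6), we obtain
$$\sum_{K\in\mathcal K}(\alpha_K^+-\alpha_K^-)\left[\frac{v(K\cap J)}{v(K)}-\frac{v(K'\cap J)}{v(K')}\right]=0.$$
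This holds on an open subset of $\mathbb R^S$, so it is an identity of rational functions.

For $K\ne J$, Lemma 4.1(b) gives $\varnothing\ne K\cap J\ne K$. The bracket for $K$ then has a pole along $v(K)=0$, which no other bracket has. So $\alpha_K^+=\alpha_K^-$. The bracket for $J$ equals $1$, so $\alpha_J^+=\alpha_J^-$ as well.

Since $H$ is convex, any two chambers are connected by such crossings. Thus the coefficients in (7) are the same throughout $H^\circ$.

*Step 4: The coefficients vanish.* By monotonicity, for $h\in H^\circ$ and any $x\in S$,
$$0\le\partial_x\varphi(h)=\sum_{K\in\mathcal K}\frac{\alpha_K}{h(K)}.$$
The wall of $K$ contains a point on no other wall. If $\alpha_K\ne0$, the sum tends to $-\infty$ as $h$ approaches that point from one side. So every $\alpha_K$ is zero, and $\varphi$ vanishes on a neighborhood of $H^\circ$.

Formula (3) now gives $\varphi(a^*)=0$, contradicting (5). $\square$

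**Proof of Theorem 2(2).** If the Nash condition fails, $b$ takes both signs on each side of every split. So $Q=\mathbb R^X_{++}$ satisfies the hypotheses of Proposition 1. If there is no split, any open box around an indifferent prior satisfies them. $\square$

## 5. Conclusion

An anonymous survey can guarantee respect for unanimity on a bet exactly when one of two classical welfare criteria can be computed from it. The utilitarian sum needs a state that serves as a common unit. The product criterion of Nash (1950) needs no such state, because rescaling an agent's weights does not affect it.

The closest work is CMM, whose model we use. Their results concern recovery of the population, and their examples of non-identification do not settle whether a unanimous ranking can flip. With three states it never can, since every connected graph on three vertices has a vertex adjacent to both others. The alternating sum in our Theorem 1 is related to the parity construction in their Theorem 1.

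Tension between unanimity and piecemeal aggregation is well known. Under a common utility, the Pareto principle leads to linear pooling of beliefs (see Mongin, 1995), whereas commuting with conditioning points toward geometric pooling (Russell, Hawthorne and Buchak, 2015). Ramanathan and Ganesh (1994) observed that geometric averaging of pairwise ratio judgments can violate the Pareto principle. Özkal-Sanver and Sanver (2006) study Pareto failures of issue-by-issue voting, and Dietrich and List (2017) study event-by-event pooling on general agendas. That work examines particular rules or imposes axioms on them. Here the rule is unrestricted, and the only constraint is what the survey reveals.

Several tools are borrowed. Lemma 4.2 is a cancellation argument in the tradition of Kraft, Pratt and Seidenberg (1959) and Scott (1964). The touching ball in Lemma 4.4 is adapted from unique continuation arguments for differential equations (Hörmander, 1983, Chapter 8). The identities $L_K=0$ on $H^\circ$ are abelian relations in the sense of web geometry (Pereira and Pirio, 2015).

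The proof of Theorem 2(2) is nonconstructive and does not bound the number of agents in a reversal. Two suffice in Example 1, but we do not know the smallest number in general. It also remains open when anonymous data always allow a Pareto efficient choice from a given menu of three or more options.

## References

Chambers, C. P., Y. Masatlioglu and R. E. Muñiz-Langle (2026). Belief identification in populations. arXiv preprint.

Dietrich, F. and C. List (2017). Probabilistic opinion pooling generalized. Part one: General agendas. *Social Choice and Welfare* 48.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Kraft, C. H., J. W. Pratt and A. Seidenberg (1959). Intuitive probability on finite sets. *Annals of Mathematical Statistics* 30.

Mongin, P. (1995). Consistent Bayesian aggregation. *Journal of Economic Theory* 66.

Nash, J. F. (1950). The bargaining problem. *Econometrica* 18.

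Özkal-Sanver, İ. and M. R. Sanver (2006). Ensuring Pareto optimality by referendum voting. *Social Choice and Welfare* 27.

Pereira, J. V. and L. Pirio (2015). *An Invitation to Web Geometry*. Springer.

Ramanathan, R. and L. S. Ganesh (1994). Group preference aggregation methods employed in AHP: An evaluation and an intrinsic process for deriving members' weightages. *European Journal of Operational Research* 79.

Russell, J. S., J. Hawthorne and L. Buchak (2015). Groupthink. *Philosophical Studies* 172.

Scott, D. (1964). Measurement structures and linear inequalities. *Journal of Mathematical Psychology* 1.
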